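\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Partial linearization for semidefinite programming:\\
optimal matrix-vector complexity and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
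We determine, up to logarithmic factors, how many matrix-vector products are
needed to solve a normalized semidefinite program to accuracy $\eps$.
Conditional gradient and matrix multiplicative weights methods use
$\tO(\eps^{-5/2})$ products. We give a method that uses $\tO(\eps^{-3/2})$
products and returns an explicit low-rank solution together with a certificate
of optimality. We also prove that every randomized method needs
$\Omega(\eps^{-3/2})$ products to return such a solution.
\end{abstract}

\section{Multilevel partial linearization}

This paper is about the semidefinite program
\begin{equation}\label{eq:prob}
 F^\star=\min_{X\in\Pp}F(X),\qquad
 F(X)=\max_{1\le i\le m}\ip{A_i}{X},\qquad
 \Pp=\{X\succeq0:\ \tr X=1\},
\end{equation}
where the $A_i$ are symmetric $n\times n$ matrices of operator norm
$\|A_i\|\le1$. Up to scaling, this form covers a linear objective plus a penalty
on the largest constraint violation, because affine functions are linear on
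$\Pp$. Every probability vector $\lambda$ gives a lower bound
$\lambda_{\min}(\sum_i\lambda_iA_i)\le F^\star$. At large scale, the unit of work
is a \emph{product}, that is, one evaluation of $v\mapsto(A_1v,\dots,A_mv)$. We
ask how many products are needed to find $X\in\Pp$ with $F(X)\le F^\star+\eps$.
The notation $\tO$ hides powers of $\log(mn/(\eps\delta))$, where $\delta$ is the
failure probability.

The generalized conditional gradient method \cite{BLM09} linearizes only a part
of the objective. Rakotomamonjy, Flamary and Courty \cite{RFC15} recommend it
when the partially linearized problem is cheap, and in their application to
optimal transport the part they keep is an entropy. For matrices, the
corresponding step is
\begin{equation}\label{eq:gcg}
 \argmin_{X\succeq0}\ \ip{H}{X}+\tr(X\log X-X)=\exp(-H).
\end{equation}
It is not clear that this step pays off once its cost is counted. Full
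linearization of a smoothed version of \eqref{eq:prob} takes $\tO(\eps^{-2})$
steps, each an eigenvector computation with $\tO(\eps^{-1/2})$ products
\cite{AHK05,Haz08}. Keeping the entropy reduces the number of steps to
$\tO(\eps^{-1})$, but each step involves a full matrix exponential
\cite{Nem04,Nes07}. Sampling the exponentials leads back to $\tO(\eps^{-5/2})$
products \cite{BBN13,AL17,CDST19}. To our knowledge, this was the best bound with
polylogarithmic dependence on $m$ and $n$.

We show that the right exponent is $3/2$ (Theorems~\ref{th:upper}
and~\ref{th:lower}). The method takes $\tO(1/\eps)$ steps of the form
\eqref{eq:gcg}, at an amortized cost of $\tO(\eps^{-1/2})$ products per step. It
rests on two facts. First, $\tO(r)$ multiplications by a matrix $M$ estimate all
the numbers $\ip{A_i}{M}$ with an error of $1/r$ times the trace norm of $M$. We
apply this to differences of iterates, refreshing an estimate of size $2^j$
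every $2^j$ steps. Second, this is accurate enough if the squared movements of
the iterates are summable \emph{at every time scale}. The usual analysis of
primal-dual methods gives this only for consecutive iterates. We enforce it by
adding one proximal term per scale.

\paragraph{Variables.}
We write $\|\cdot\|_1$ for both the trace norm and the $\ell_1$ norm. To avoid
normalizing the exponentials, we penalize the trace. Let
$B_{i,\pm}=(A_i\pm2\Id)/3$ and $b_{i,\pm}=\pm2/3$, and set
$\B X=(\ip{B_k}{X})_k\in\R^{2m}$ and $\B^*y=\sum_ky_kB_k$. Then
$\|\B X\|_\infty\le\|X\|_1$ and $\|\B^*y\|\le\|y\|_1$. Every nonzero
$X\succeq0$ satisfies
\begin{equation}\label{eq:penalty}
 \Phi(X):=3\max_k(\B X-b)_k=F(X)+2|\tr X-1|\ \ge\ F(X/\tr X)+|\tr X-1| .
\end{equation}
The iterates are pairs $z=(X,y)$, with $X\succ0$ and $y$ a positive vector of the
simplex $\Delta\subset\R^{2m}$. Let
$D(X,W)=\tr(X\log X-X\log W-X+W)$. On vectors $D$ is the Kullback--Leibler
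divergence, and on pairs it is the sum of the two. The starting point is
$z^\circ=(X^\circ,y^\circ)$, with $X^\circ=\Id/n$ and $y^\circ$ uniform. The
\emph{geometric mean} of several pairs is obtained by averaging their
logarithms, exponentiating, and normalizing the vector part.

\paragraph{Parameters.}
For $\eps,\delta\in(0,1/2]$ and a large absolute constant $C_0$, let
\[
 \Lambda=\Big\lceil C_0\log\frac{2mn}{\eps\delta}\Big\rceil,\qquad
 \mu=\frac{\eps}{100\Lambda},\qquad \theta=\frac{\eps}{1000},\qquad
 \rho=4000\Lambda^2,\qquad \eta=\frac1{12}.
\]
Let $T=2^J$ be the least power of two with $\mu T\ge832\Lambda$, and let
$\nu=\theta^2/(8T)$. Thus $T=O(\Lambda^2/\eps)$ and $J+1\le\Lambda$.

\paragraph{Exponentials.}
On $[0,a]$, the function $e^{-x}$ has an explicit polynomial approximation with
error $\tau$ and degree $O(\sqrt{\max\{a,\log(1/\tau)\}\log(1/\tau)})$
\cite[Theorem~4.1]{SV14}. We may therefore fix a polynomial $\pi$ of degree
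$O(\Lambda\sqrt T)$ with $|\pi(x)-e^x|\le\nu/(7n)$ on $[-2\Lambda T,3]$. We write
$\widetilde X=\pi(\log X)$. Since $\Id=\frac34(B_{1,+}-B_{1,-})$, every matrix
logarithm below has the form $\B^*a$, and only $a$ is stored. Multiplying a
vector by $\widetilde X$ takes $O(\Lambda\sqrt T)$ products.

\paragraph{Sketches.}
Let $M$ be symmetric and $r\ge2$. Draw a standard Gaussian matrix $\Omega$ with
$(2r+1)\Lambda$ columns. Let $P$ be the orthogonal projector onto the range of
$M\Omega$, and let $P^\perp=\Id-P$. Then draw independent standard Gaussian
vectors $g_1,\dots,g_r$ and set
\[
 \Sk_r(M)=\B\Big(PM+\frac1r\sum_{a=1}^rP^\perp Mg_ag_a^\top\Big).
\]
This is a variant of the Hutch++ estimator \cite{MMMW21}. It takes $O(\Lambda r)$
multiplications by $M$, and one product for each of its $O(\Lambda r)$ rank-one
terms. It also yields an estimate of $\tr M$.

\paragraph{Blocks.}
A \emph{block} of level $j\in\{0,\dots,J\}$ is a set
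$I=\{a2^j+1,\dots,(a+1)2^j\}\subset\{1,\dots,T\}$ with $a$ an integer. The blocks
form a binary tree, and $I'$ denotes the parent of $I$. Given iterates
$z_0,z_1,\dots$, the \emph{anchor} $w_I=(W_I,v_I)$ is the geometric mean of the
iterates in the preceding block of the same level. The first block of each level
has anchor $z_0$. In particular $w_{\{t\}}=z_{t-1}$. We put $N_I=W_I$ if $|I|>1$,
and $N_{\{t\}}=X_t$.

The method is Algorithm~\ref{algo}. Its step~\ref{st:X} has the form
\eqref{eq:gcg}, and its step~\ref{st:y} is a softmax.

\begin{algorithm}[t]
\caption{Multilevel partial linearization}\label{algo}
\begin{algorithmic}[1]
\STATE Set $z^0=z^\circ$ and $c^0=\Sk_{\rho T}(\widetilde X^0)$.
\FOR{epochs $k=0,\dots,\Lambda-1$}
\STATE Set $z_0=z^k$, $y_{-1}=y_0$ and $c_{\mathrm{root}}=c^k$.
\FOR{$t=1,\dots,T$}
\STATE\label{st:X}
 $X_t'=\argmin_{X\succeq0}\ \eta\ip{\B^*(2y_{t-1}-y_{t-2})}{X}
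 +\eta\mu D(X,X^\circ)+\sum_{I\ni t}D(X,W_I)/|I|$.
\STATE\label{st:trace} Estimate $\tr X'_t$ from $\Sk_\rho(\widetilde X'_t)$. Set
 $X_t=X'_t/2$ if the estimate is at least $5$, and $X_t=X'_t$ otherwise.
\STATE\label{st:tree} For each non-root block $I$ starting at $t$, largest first,
 set $c_I=c_{I'}+\Sk_{\rho|I|}(\widetilde N_I-\widetilde N_{I'})$.
\STATE\label{st:y}
 $y_t=\argmin_{y\in\Delta}\ \eta\ip{b-c_{\{t\}}}{y}
 +\eta\mu D(y,y^\circ)+\sum_{I\ni t}D(y,v_I)/|I|$.
\ENDFOR
\STATE Let $z^{k+1}=(X^{k+1},y^{k+1})$ be the geometric mean of $z_1,\dots,z_T$.
\STATE Set $c^{k+1}=c^k+\Sk_{\rho T}(\widetilde X^{k+1}-\widetilde X^k)$.
\ENDFOR
\STATE Compute $\widehat X$ by \eqref{eq:round}, with
 $S=\pi(\frac12\log X^\Lambda)$ and $r=\rho T$.
\STATE Return $\widehat X/\tr\widehat X$ and
 $\lambda=(y^\Lambda_{i,+}+y^\Lambda_{i,-})_i$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

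The vectors $c^k$ carry a small error that never disappears. We treat it as a
perturbation of $b$, and show that the algorithm solves the perturbed problem.
For $e\in\R^{2m}$, $X\succeq0$ and $y\in\Delta$, define
\[
 L_e(X,y)=\ip{y}{\B X-b+e}+\mu D(X,X^\circ)-\mu D(y,y^\circ),\qquad
 \mathcal V_e(X,y)=(\B^*y,\ b-e-\B X).
\]
We also write $A[y]=\sum_i(y_{i,+}+y_{i,-})A_i$ and $\log z=(\log X,\log y)$.

\begin{proposition}\label{pr:saddle}
If $\|e\|_\infty\le\mu$, then $L_e$ has a saddle point $\bar z=(U,u)$ such that
\begin{equation}\label{eq:opt}
 \ip{\mathcal V_e(z)+\mu(\log\bar z-\log z^\circ)}{z-\bar z}=0
 \qquad\text{for all pairs } z .
\end{equation}
Moreover $\Phi(U)\le\lambda_{\min}(A[u])+\eps/10$, $\tr U\le2$ and
$D(\bar z,z^\circ)\le\Lambda$.
\end{proposition}

\begin{proof}
For fixed $y$, the minimum of $L_e$ is attained at $\exp(-\B^*y/\mu)/n$. The
minimum value is a smooth concave function of $y$ plus a positive multiple of
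the entropy, so it has a maximizer $u$ with positive coordinates. Take
$U=\exp(-\B^*u/\mu)/n$. The first-order conditions show that $(U,u)$ is a saddle
point, and give \eqref{eq:opt} with $\mathcal V_e(\bar z)$ in place of
$\mathcal V_e(z)$. The two versions agree because the linear part of
$\mathcal V_e$ is skew-symmetric.

For $X\in\Pp$ we have $\ip{u}{\B X-b}=\ip{A[u]}{X}/3$. Hence
\[
 \tfrac13\Phi(U)-\mu-\mu\log(2m)\le\max_yL_e(U,y)\le L_e(X,u)
 \le\tfrac13\ip{A[u]}{X}+\mu+\mu\log n .
\]
Minimizing over $X$ proves the bound on $\Phi(U)$. Since
$\lambda_{\min}(A[u])\le F^\star$, inequality \eqref{eq:penalty} gives
$|\tr U-1|\le\eps/10$. Finally,
$D(\bar z,z^\circ)\le2\log(2n)+1+\log(2m)\le\Lambda$.
\end{proof}

\subsection{Intermediate results}

We use two standard properties of $D$. The first is Pinsker's inequality:
$D(X,W)\ge\|X-W\|_1^2/(2\tau)$ if both traces are at most $\tau$. (Measuring with
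the projector onto the positive part of $X-W$ reduces it to vectors, where it
follows from Taylor's formula and Cauchy--Schwarz.) With
$\|z\|^2=\|X\|_1^2+\|y\|_1^2$, it gives
\begin{equation}\label{eq:pinsker}
 \|y-v\|_1^2\le2D(y,v),\qquad
 \|z-w\|^2\le12D(z,w)\quad\text{if the traces are at most }6 .
\end{equation}
The second follows from the convexity of $H\mapsto\tr e^H$ and of log-sum-exp. If
$w=(W,v)$ is the geometric mean of $(z_t)_{t\in I}$, then for every $\bar z$
\begin{equation}\label{eq:mean}
 \tr W\le\frac1{|I|}\sum_{t\in I}\tr X_t,\qquad
 D(\bar z,w)\le\frac1{|I|}\sum_{t\in I}D(\bar z,z_t).
\end{equation}

\begin{definition}
A real random variable $\zeta$ is \emph{$\sigma$-regular} if
$\E e^{s\zeta}\le e^{s^2\sigma^2}$ whenever $|s|\sigma\le1$.
\end{definition}

\begin{lemma}\label{lm:mart}
Let $(\zeta_i)$ be a finite adapted sequence. Suppose that $\zeta_i$ is
$\sigma_i$-regular given the past, with $\sigma_i$ determined by the past. Then,
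for every fixed $s>0$,
\[
 \Pr\Big(\Big|\sum_i\zeta_i\Big|>2\Lambda s\ \text{ and }\
 \sum_i\sigma_i^2\le s^2\Big)\le2e^{-\Lambda}.
\]
In particular, a $\sigma$-regular variable satisfies $|\zeta|\le2\Lambda\sigma$
with probability at least $1-2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
The indicator $\chi_i$ of $\sum_{l\le i}\sigma_l^2\le s^2$ is determined by the
past. So both variables $\exp\sum_i\chi_i(\pm\zeta_i/s-\sigma_i^2/s^2)$ have mean
at most $1$. On the event in question one of them exceeds
$e^{2\Lambda-1}\ge e^\Lambda$, and Markov's inequality applies.
\end{proof}

The last step of the algorithm needs a positive semidefinite version of the
sketch. If $M=S^2$ with $S$ symmetric, draw $P$ and the $g_a$ as for $\Sk_r(M)$,
and set
\begin{equation}\label{eq:round}
 \widehat X=SPS+\frac1r\sum_{a=1}^r(SP^\perp g_a)(SP^\perp g_a)^\top .
\end{equation}
This is an explicit sum of $O(\Lambda r)$ matrices of the form $vv^\top$.

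\begin{lemma}\label{lm:sketch}
With probability at least $1-e^{-\Lambda}$ over $\Omega$,
\begin{equation}\label{eq:range}
 \|P^\perp M\|_F\le2\|M\|_1/\sqrt r .
\end{equation}
Fix any projector $P$ satisfying \eqref{eq:range}. Let $\xi=\Sk_r(M)-\B M$, or
$\xi=\B\widehat X-\B M$ in the case of \eqref{eq:round}. Then $\ip{h}{\xi}$ is
$(8\|h\|_1\|M\|_1/r)$-regular for every fixed $h\in\R^{2m}$.
\end{lemma}

\begin{proof}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $M$. Then
$\sum_{j>r}s_j^2\le\frac1r(\sum_{j\le r}s_j)(\sum_{j>r}s_j)\le\|M\|_1^2/(4r)$.
With $2r+1$ Gaussian columns, the expected Frobenius norm of the residual is at
most $(2\sum_{j>r}s_j^2)^{1/2}$ by \cite[Theorem~10.5]{HMT11}. (If $2r+1>n$, the
residual is zero almost surely.) By Markov's inequality, one batch of $2r+1$
columns violates \eqref{eq:range} with probability at most $1/\sqrt8<1/e$. There
are $\Lambda$ independent batches, and adding columns cannot increase the
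residual. This proves the first claim.

Let $B=\B^*h$. We have $\ip{h}{\xi}=\frac1r\sum_a(g_a^\top Rg_a-\tr R)$, where
$R=BP^\perp M$ in the first case and $R=P^\perp SBSP^\perp$ in the second. In both
cases $\|R\|_F\le\|h\|_1\|P^\perp M\|_F$. To see this in the second case, put
$Z=SP^\perp S$. Then $\|R\|_F^2=\tr(BZBZ)\le\|B\|^2\|Z\|_F^2$ and
$\|Z\|_F=\|P^\perp MP^\perp\|_F$. Now diagonalize the symmetric part of $R$, and
use $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$. This gives
\[
 \E e^{s\ip{h}{\xi}}\le\exp(2s^2\|R\|_F^2/r)
 \qquad\text{for } |s|\,\|R\|_F\le r/4 .
\]
The second claim follows from \eqref{eq:range}.
\end{proof}

We analyze a \emph{safeguarded run}, with two interventions. If \eqref{eq:range}
fails, $P$ is replaced by $\Id$. If the estimate in step~\ref{st:trace} is wrong
by more than $1$, it is replaced by the true trace. The actual run and the
safeguarded run coincide if no intervention occurs.

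\begin{lemma}\label{lm:safe}
In the safeguarded run:
\begin{enumerate}
\item[(a)] $\tr X'_t\le8$, and all $X_t$, $W_I$ and $X^k$ have trace at most $6$.
If $X_t\ne X'_t$, then $\tr X_t\ge2$.
\item[(b)] Each of these matrices $X$ satisfies $\|\widetilde X-X\|_1\le\nu$ and
$\|\pi(\frac12\log X)^2-X\|_1\le\nu$.
\item[(c)] Each sketch causes an intervention with probability at most
$3e^{-\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\gamma=\eta\mu+\sum_{j=0}^J2^{-j}\ge1$, step~\ref{st:X} reads
\[
 \gamma\log X'_t=\eta\mu\log X^\circ+\sum_{I\ni t}\frac{\log W_I}{|I|}
 -\eta\B^*(2y_{t-1}-y_{t-2}).
\]
So $\log X'_t$ is a convex combination of earlier logarithms plus a matrix of
norm at most $1/4$. By induction and convexity, $\tr X'_t\le6e^{1/4}\le8$. The
matrix is halved only if its trace is at least $4$, and kept only if its trace
is at most $6$. Together with \eqref{eq:mean}, this proves (a).

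The least eigenvalue among all logarithms seen so far decreases by at most
$1/4+\log2<1$ per step. Hence all their spectra lie in $[-2\Lambda T,3]$, and (b)
follows from the choice of $\pi$.

For (c), apply Lemmas~\ref{lm:sketch} and~\ref{lm:mart} with $\B^*h=\Id$,
$\|h\|_1=3/2$ and $\|\widetilde X'_t\|_1\le9$. The trace estimate errs by at most
$216\Lambda/\rho+\nu\le1$, except with probability $2e^{-\Lambda}$.
\end{proof}

\subsection{Proof of convergence}

Fix an epoch of the safeguarded run, with initial pair $z_0$ and final geometric
mean $z^+$. Define
\[
 e=c_{\mathrm{root}}-\B\widetilde X_0,\qquad
 \omega_t=c_{\{t\}}-\B X_t-e,\qquad
 d_I^2=\frac1{|I|}\sum_{t\in I}\|z_t-w_I\|^2,\qquad \Dd=\sum_Id_I^2 .
\]
Here $e$ is the error inherited from earlier epochs, $\omega_t$ is the new error,
and $\Dd$ is the squared movement summed over all scales. The first lemma shows
that the anchors control $\Dd$ at the price of one logarithmic factor.

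\begin{lemma}\label{lm:energy}
Let $\|\bar e\|_\infty\le\mu$, and let $\bar z=(U,u)$ be the saddle point of
$L_{\bar e}$. Then
\[
 \mu T\,D(\bar z,z^+)+\frac{\Dd}2\le12\Lambda\,D(\bar z,z_0)
 +\frac{T\|e-\bar e\|_\infty^2}{2\mu}+\sum_{t=1}^T\ip{\omega_t}{y_t-u}.
\]
\end{lemma}

\begin{proof}
Let $\widehat{\mathcal V}_t=(\B^*(2y_{t-1}-y_{t-2}),\,b-c_{\{t\}})$. By
steps~\ref{st:X}, \ref{st:trace} and~\ref{st:y}, there are scalars $s\ge0$ and
$s'$ such that
\[
 \eta\widehat{\mathcal V}_t+\eta\mu(\log z_t-\log z^\circ)
 +\sum_{I\ni t}\frac{\log z_t-\log w_I}{|I|}=(-s\,\Id,\ s'\mathbf 1).
\]
Moreover $s>0$ only if $\tr X_t\ge2\ge\tr U$. So the inner product of this pair
with $z_t-\bar z$ is nonpositive. Multiply it by $12$, subtract \eqref{eq:opt},
and use the identity
$\ip{\log z-\log w}{z-\bar z}=D(\bar z,z)+D(z,w)-D(\bar z,w)$. We obtain
\begin{multline}\label{eq:step}
 \mu D(\bar z,z_t)+\mu D(z_t,\bar z)+12\sum_{I\ni t}\frac{D(z_t,w_I)}{|I|}\\
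 \le12\sum_{I\ni t}\frac{D(\bar z,w_I)-D(\bar z,z_t)}{|I|}
 +\ip{\mathcal V_{\bar e}(z_t)-\widehat{\mathcal V}_t}{z_t-\bar z}.
\end{multline}
We sum over $t$. By \eqref{eq:pinsker}, the third term on the left sums to at
least $\Dd$. By \eqref{eq:mean}, the first term on the right telescopes at each
level. Keeping the last term of level $0$, its sum is at most
$12\Lambda D(\bar z,z_0)-12D(\bar z,z_T)$.

Put $p_t=y_t-y_{t-1}$, so that $p_0=0$. Then
\[
 \mathcal V_{\bar e}(z_t)-\widehat{\mathcal V}_t
 =\big(\B^*(p_t-p_{t-1}),\ e-\bar e+\omega_t\big).
\]
For the matrix component, summation by parts gives
\begin{align*}
 \sum_t\ip{p_t-p_{t-1}}{\B(X_t-U)}
 &=\ip{p_T}{\B(X_T-U)}-\sum_t\ip{p_{t-1}}{\B(X_t-X_{t-1})}\\
 &\le\frac12\|X_T-U\|_1^2+\frac12\sum_t\|z_t-z_{t-1}\|^2
 \le6D(\bar z,z_T)+\frac{\Dd}2 .
\end{align*}
For the vector component, \eqref{eq:pinsker} gives
$\ip{e-\bar e}{y_t-u}\le\mu D(z_t,\bar z)+\|e-\bar e\|_\infty^2/(2\mu)$. Insert
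these bounds in the sum of \eqref{eq:step}, and use
$T\,D(\bar z,z^+)\le\sum_tD(\bar z,z_t)$.
\end{proof}

The second lemma shows that $\Dd$ pays for all the new errors. It holds for all
$u$ at once, which will let us choose $u$ after the run has ended.

\begin{lemma}\label{lm:noise}
With probability at least $1-O(mTe^{-\Lambda})$, all $u\in\Delta$ satisfy
\[
 \sum_{t=1}^T\ip{\omega_t}{y_t-u}\le\frac12\big(\Dd+\theta^2+\|y_0-u\|_1^2\big).
\]
\end{lemma}

\begin{proof}
Put $R^2=\Dd+\theta^2$. In this proof, sums over $I$ exclude the root. Let
$\xi_I$ be the error of the sketch made for $I$ in step~\ref{st:tree}, and let
$\ell_I=\|\widetilde N_I-\widetilde N_{I'}\|_1$.

The triangle inequality, in quadratic mean over $t\in I$, gives
$\|w_I-w_{I'}\|\le d_I+\sqrt2d_{I'}$. For a leaf $I=\{t\}$ we also have
$\|z_t-w_{I'}\|\le\sqrt2d_{I'}$. Hence $\ell_I\le d_I+\sqrt2d_{I'}+2\nu$ for every
$I$. Each parent has two children and there are fewer than $2T$ blocks, so
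\begin{equation}\label{eq:ell}
 \sum_I\ell_I^2\le15\Dd+24T\nu^2\le16R^2 .
\end{equation}
Following the path from $I$ to the root, whose anchor is $z_0$, we also get
\begin{equation}\label{eq:chain}
 \|v_I-y_0\|_1\le(1+\sqrt2)\sqrt{(J+1)\Dd}\le3\sqrt\Lambda\,R .
\end{equation}

The sketched differences telescope along each branch. Therefore
$\omega_t=\sum_{I\ni t}\xi_I+\B(\widetilde X_t-X_t)$. The last term contributes at
most $2T\nu=\theta^2/4$ to the sum in the lemma. With $\bar y_I$ the arithmetic
mean of $(y_t)_{t\in I}$, the other terms contribute
\[
 \underbrace{\sum_I|I|\ip{\xi_I}{\bar y_I-v_I}}_{\Sigma_1}
 +\underbrace{\sum_I|I|\ip{\xi_I}{v_I-y_0}}_{\Sigma_2}
 +\Big\langle\underbrace{\sum_I|I|\xi_I}_{\Sigma_3},\ y_0-u\Big\rangle .
\]
Order the sketches by the time at which they are made, and count the current
projector as part of the past. By Lemma~\ref{lm:sketch}, $|I|\ip{h}{\xi_I}$ is
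$(8\|h\|_1\ell_I/\rho)$-regular given the past, for every $h$ determined by the
past. This covers the coordinate vectors and $h=v_I-y_0$.

The vector $\bar y_I$ depends on $\xi_I$, so we bound $\Sigma_1$ term by term.
Lemma~\ref{lm:mart} and a union bound over blocks and coordinates give
$|I|\,\|\xi_I\|_\infty\le16\Lambda\ell_I/\rho$ for all $I$. Since
$\|\bar y_I-v_I\|_1\le d_I$, Cauchy--Schwarz and \eqref{eq:ell} give
$\Sigma_1\le64\Lambda R^2/\rho$.

By \eqref{eq:ell} and \eqref{eq:chain}, the squared regularity parameters sum to
at most $(96\sqrt\Lambda R^2/\rho)^2$ for $\Sigma_2$. They sum to at most
$(32R/\rho)^2$ for each coordinate of $\Sigma_3$. The number $R$ is random, but
$\theta^2\le R^2\le296T+1$ by Lemma~\ref{lm:safe}(a). So one of the numbers
$2\theta,4\theta,\dots,2^\Lambda\theta$ lies in $[R,2R]$. Apply
Lemma~\ref{lm:mart} with each of these numbers in place of $R$, and take a union
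bound. This gives
\[
 \Sigma_2\le768\Lambda^{3/2}R^2/\rho,\qquad
 \|\Sigma_3\|_\infty\le128\Lambda R/\rho .
\]
As $\rho=4000\Lambda^2$, the total is at most
$\theta^2/4+0.208R^2+0.032R\|y_0-u\|_1\le(R^2+\|y_0-u\|_1^2)/2$.
\end{proof}

We now combine the two lemmas, using $\|y_0-u\|_1^2\le2D(\bar z,z_0)$ and
$\mu T\ge64\cdot13\Lambda$. On the event of Lemma~\ref{lm:noise}, for all $\bar e$
with $\|\bar e\|_\infty\le\mu$, the saddle point $\bar z$ of $L_{\bar e}$
satisfies
\begin{equation}\label{eq:contract}
 \sqrt{D(\bar z,z^+)}\le\frac18\sqrt{D(\bar z,z_0)}
 +\frac{\|e-\bar e\|_\infty}{\mu}+\theta .
\end{equation}

\subsection{Rate of convergence and gap certificate}

The inherited error changes from one epoch to the next. We therefore compare all
epochs with the single problem defined by the \emph{last} error.

\begin{theorem}\label{th:upper}
Algorithm~\ref{algo} uses $O(\Lambda^9\eps^{-3/2})$ products. With probability at
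least $1-\delta$, it returns a matrix $X=VV^\top\in\Pp$, where $V$ is explicit and
has $O(\Lambda^5/\eps)$ columns, and a probability vector $\lambda$ such that
\[
 F(X)-F^\star\le F(X)-\lambda_{\min}\Big(\sum_i\lambda_iA_i\Big)\le\eps .
\]
\end{theorem}

\begin{proof}
In one epoch, level $j$ uses $T/2^j$ sketches with $r=\rho2^j$. This makes
$O(\Lambda\rho T)$ multiplications by matrices of the form $\pi(H)$. The trace
tests of an epoch, and each sketch with $r=\rho T$, obey the same bound. There
are at most $\Lambda$ levels and $\Lambda$ epochs, and a multiplication takes
$O(\Lambda\sqrt T)$ products. The total is
$O(\Lambda^4\rho T^{3/2})=O(\Lambda^9\eps^{-3/2})$. The factor $V$ has
$O(\Lambda\rho T)$ columns.

Consider the event on which no intervention occurs, the conclusion of
Lemma~\ref{lm:noise} holds in every epoch, and each sketch with $r=\rho T$,
including \eqref{eq:round}, has error
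\begin{equation}\label{eq:top}
 \|\xi\|_\infty\le\frac{16\Lambda\|M\|_1}{\rho T}\le\frac{\mu\|M\|_1}{250\Lambda}.
\end{equation}
By Lemmas~\ref{lm:mart}, \ref{lm:sketch}, \ref{lm:safe} and~\ref{lm:noise}, it
fails with probability $O(\Lambda mTe^{-\Lambda})$. This is at most $\delta$ for
$C_0$ large. The rest of the proof is deterministic on this event.

Let $e_k=c^k-\B\widetilde X^k$. The vectors $e_0$ and $e_{k+1}-e_k$ are errors of
sketches with $\|M\|_1\le13$. So \eqref{eq:top} gives
$\|e_\Lambda\|_\infty\le\mu$. Let $\bar z=(U,u)$ be the saddle point of
$L_{e_\Lambda}$, and set
\[
 a_k=\sqrt{D(\bar z,z^k)},\qquad \bar a_k=\max_{k\le l\le\Lambda}a_l .
\]
For $k\le l<\Lambda$, inequality \eqref{eq:pinsker} gives
$\|\widetilde X^{l+1}-\widetilde X^l\|_1\le7\bar a_k+2\nu$. Summing \eqref{eq:top}
over these $l$ yields $\|e_k-e_\Lambda\|_\infty/\mu\le\bar a_k/8+\theta$. Then
\eqref{eq:contract} gives $a_{k+1}\le\bar a_k/4+2\theta$. Since $\bar a_k$ is
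nonincreasing,
\[
 \bar a_{k+1}\le\bar a_k/4+2\theta\qquad(0\le k<\Lambda).
\]
In particular $\bar a_0=\max\{a_0,\bar a_1\}\le a_0+3\theta$. By induction,
$\bar a_k\le4^{-k}a_0+3\theta$. Proposition~\ref{pr:saddle} gives
$a_0\le\sqrt\Lambda$, so $a_\Lambda\le4\theta$ and
$\|z^\Lambda-\bar z\|\le14\theta$.

By Lemma~\ref{lm:safe}(b) and \eqref{eq:top},
$\|\B(\widehat X-U)\|_\infty\le14\theta+\nu+\mu$. Using
Proposition~\ref{pr:saddle} again,
\[
 \Phi(\widehat X)\le\lambda_{\min}(A[y^\Lambda])+14\theta+\frac{\eps}{10}
 +3(14\theta+\nu+\mu)\le\lambda_{\min}(A[y^\Lambda])+\eps .
\]
Since $\Phi(0)=2$, the matrix $\widehat X$ is nonzero, and \eqref{eq:penalty}
completes the proof.
\end{proof}

The algorithm uses products only through the maps
$(a,v)\mapsto\sum_ia_iA_iv$ and $(v,v')\mapsto(v^\top A_iv')_i$. These are the two
primitives of the conditional gradient method. Apart from $\tO(m+n)$ operations
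per product, the only other work is orthogonalization, which costs $\tO(nr^2)$
per sketch. If the $A_i$ have $\mathrm{nnz}$ nonzero entries in total, the
running time in exact arithmetic is therefore
\begin{equation}\label{eq:time}
 \tO\big((\mathrm{nnz}+m+n)\,\eps^{-3/2}+n\,\eps^{-2}\big).
\end{equation}

\subsection{Optimality of the rate}

We build an instance whose solutions need about $r=1/\eps$ independent vectors,
each of which takes about $d=\eps^{-1/2}$ products to find. The point to prove is
that an adaptive method cannot share work between these vectors.

Fix an even integer $r\ge2$ and an integer $d\ge1$. Let $\beta=1/(5d^3)$ and
$p=2400r^2d^2/\beta^2$. Let $G$ be a $p\times p$ matrix from the Gaussian
orthogonal ensemble, with off-diagonal variance $1/p$. Let $Y$ consist of the
first $r$ columns of $\Id_p$, and set
\[
 C=\begin{pmatrix}\Id_r/d&-Y^\top/\sqrt d\\-Y/\sqrt d&2\Id_p-G\end{pmatrix},
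 \qquad \alpha=\frac{d}{d+\sum_{k=0}^{d-1}(1-k/d)^2}\in[1/2,1].
\]
We write $X_{11}$ for the upper left $r\times r$ block of $X$.

Let $q_1,\dots,q_N$, with $N\le rd$, be orthonormal queries to $G$, each chosen
from the earlier answers and from randomness independent of $G$. Let $P_i$ be the
projector onto $\{q_1,\dots,q_i\}^\perp$. Put $g_i=P_iGq_i$ and
$\kappa_i=q_i^\top Gq_i$. Then
\begin{equation}\label{eq:expose}
 G=S_0+S_0^\top+\sum_i\kappa_iq_iq_i^\top+P_NGP_N,\qquad
 S_0=\sum_ig_iq_i^\top .
\end{equation}

\begin{lemma}\label{lm:expose}
Given the external randomness and the first $i$ answers, $P_iGP_i$ has the law
of $P_iG'P_i$, where $G'$ is an independent copy of $G$. With probability at
least $0.99$, the matrix $Z=[Y,g_1,\dots,g_N]$ satisfies
\begin{equation}\label{eq:gram}
 \|Z^\top Z-\Id\|_F\le\beta\qquad\text{and}\qquad\max_i|\kappa_i|\le\beta .
\end{equation}
\end{lemma}

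\begin{proof}
The first claim follows by induction. Given the past, $q_i$ is fixed, and the
answer $Gq_i$ reveals only $\kappa_i$ and $g_i$. By orthogonal invariance,
$\kappa_i\sim\mathcal N(0,2/p)$, $g_i\sim\mathcal N(0,P_i/p)$ and $P_iGP_i$ are
conditionally independent, and the last has the stated law.

Consequently, each off-diagonal entry of $Z^\top Z$ has second moment at most
$1/p$, and $\E(\|g_i\|^2-1)^2\le2/p+N^2/p^2\le3/p$. Therefore
$\E[\|Z^\top Z-\Id\|_F^2+\sum_i\kappa_i^2]\le6(r+N)^2/p\le\beta^2/100$, and
Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lm:exist}
With probability at least $0.98$, we have $\|C\|\le6$, and some $X\in\Pp$
satisfies $X_{11}=\alpha\Id/r$ and $\ip{C}{X}\le2/d^2$.
\end{lemma}

\begin{proof}
The standard bound $\Pr(\|G\|>3)\le2e^{-p/4}$ handles $\|C\|$. Next take $N=rd$,
and let $q_1,q_2,\dots$ be the Gram--Schmidt orthonormalization of the columns
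$Z_1,Z_2,\dots$ of $Z$. This is an admissible choice of queries, because
$Z_{r+i}=g_i$ is known after query $i$. Assume \eqref{eq:gram}. The projection of
$Z_j$ onto the earlier columns has norm at most $\beta/\sqrt{1-\beta}\le2\beta$,
and $|\|Z_j\|-1|\le\beta$. Hence $\|q_j-Z_j\|\le5\beta$ for $j\le r+N$. For
$i<j\le N$, it follows that $q_j^\top Gq_i=q_j^\top Z_{i+r}$ is within $5\beta$ of
the indicator of $j=i+r$.

Let $w_k=1-k/d$. For $1\le s\le r$, let $x_s=\sum_{k=0}^{d-1}w_kq_{s+kr}$. Then
$Y^\top x_s$ is the $s$-th coordinate vector $\mathbf e_s$, and
\[
 x_s^\top(2\Id-G)x_s\le w_0^2+\sum_{k=0}^{d-1}(w_k-w_{k+1})^2+5\beta d^2=1+2/d .
\]
So $\zeta_s=(\sqrt d\,\mathbf e_s,x_s)$ satisfies $\zeta_s^\top C\zeta_s\le2/d$
and $\|\zeta_s\|^2=d/\alpha$. Take
$X=\frac{\alpha}{rd}\sum_s\zeta_s\zeta_s^\top$.
\end{proof}

\begin{lemma}\label{lm:hard}
Suppose a randomized method multiplies $N\le rd$ vectors by $G$ and returns
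$X\in\Pp$, of any rank. Then, with probability at least $0.98$,
\[
 \ip{C}{X}\ge\frac{\big(1/4-\|X_{11}-\alpha\Id/r\|_1\big)_+}{d\,(3+4N/r)}
 -\frac1{d^3}.
\]
\end{lemma}

\begin{proof}
We may take the queries to be orthonormal. Given the answers, the inner product
of $P_NGP_N$ with the lower right block of $X$ is a centered Gaussian of variance
at most $2/p$. So, with probability at least $0.98$, it is at most $\beta$ in
absolute value and \eqref{eq:gram} holds. We work on this event.

Let $S=S_0/\sqrt{1+\beta}$ and $Y_1=Y/\sqrt{1+\beta}$. Define $C_1$ like $C$, with
$S+S^\top$ and $Y_1$ in place of $G$ and $Y$. Since
$S_0S_0^\top+YY^\top=ZZ^\top\preceq(1+\beta)\Id$, we have
\begin{equation}\label{eq:defect}
 Y_1Y_1^\top\preceq\Id-SS^\top .
\end{equation}
Also $\|S-S_0\|\le\beta/2$ and $\|Y-Y_1\|\le\beta/2$. So \eqref{eq:expose} gives
$\ip{C}{X}\ge\ip{C_1}{X}-4\beta$.

The matrix $S$ is nilpotent, because $q_j^\top g_i=0$ for $j\le i$. Let
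$K=(\Id-S)^{-1}Y_1$. The columns of $Z$ and the $q_i$ span a space $\mathcal H$ of
dimension at most $r+2N$, which is invariant under $S$ and $S^\top$. On
$\mathcal H$, inequality \eqref{eq:defect} gives
\[
 KK^\top\preceq(\Id-S)^{-1}(\Id-SS^\top)(\Id-S^\top)^{-1}
 =(\Id-S)^{-1}+(\Id-S^\top)^{-1}-\Id .
\]
By nilpotency, the trace of the right side on $\mathcal H$ equals
$\dim\mathcal H$. Thus $\|K\|_F^2\le r+2N$. In particular, there is an orthogonal
projector $\Pi$ of rank $r/2$ in $\R^r$ with $\|K\Pi\|^2\le2+4N/r$.

Take any $\zeta=(a,x)\in\R^r\times\R^p$, and put $x'=(\Id-S^\top)x$. Then
$Y_1^\top x=K^\top x'$. By \eqref{eq:defect},
\[
 x^\top(2\Id-S-S^\top)x=\|x'\|^2+\|x\|^2-\|S^\top x\|^2
 \ge\|x'\|^2+\|Y_1^\top x\|^2 .
\]
Completing the square, and then using the triangle and Cauchy--Schwarz
inequalities, we get
\[
 \zeta^\top C_1\zeta\ge\|x'\|^2+\|K^\top x'-a/\sqrt d\|^2
 \ge\frac{\|\Pi a\|^2}{d\,(1+\|K\Pi\|^2)} .
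\]
Hence $\ip{C_1}{X}\ge\ip{\Pi}{X_{11}}/(d(3+4N/r))$. Finally, $\ip{\Pi}{X_{11}}$ is
nonnegative, and it is at least $\alpha/2-\|X_{11}-\alpha\Id/r\|_1$.
\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c,\eps_0>0$ with the following property. For each
$\eps\le\eps_0$ there are $m=O(\eps^{-2})$ and $n=O(\eps^{-6})$ such that any
randomized method which, on every instance of \eqref{eq:prob} of this size,
returns $X\in\Pp$ with $F(X)\le F^\star+\eps$ with probability at least $1/2$,
uses at least $c\,\eps^{-3/2}$ products in the worst case.
\end{theorem}

\begin{proof}
Let $d=\lceil\eps^{-1/2}\rceil$, let $r$ be the largest power of two not exceeding
$1/(32\eps)$, and let $n=r+p$. Consider the $r\times r$ tensor products of
\[
 \begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
 \begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
 \begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
 \begin{pmatrix}0&-1\\1&0\end{pmatrix}.
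\]
They are $r^2$ orthogonal matrices, pairwise orthogonal for the trace inner
product, and each is symmetric or antisymmetric. Let $Q_k$ be the symmetric ones.
Every symmetric $M$ satisfies $\sum_k\ip{Q_k}{M}^2=r\|M\|_F^2$, and therefore
$\|M\|_1\le r\max_k|\ip{Q_k}{M}|$.

The instance consists of $C/6$ and the matrices
$\pm\frac12\big(Q_k\oplus0-\frac{\alpha}{r}(\tr Q_k)\Id_n\big)$. On $\Pp$, the
latter take the values $\pm\frac12\ip{Q_k}{X_{11}-\alpha\Id/r}$. A product can be
simulated by one multiplication by $G$.

Suppose the method uses at most $N$ products. We may assume $N\le rd$, since
otherwise there is nothing to prove. If $\|C\|>6$, we stop the method after $N$
products, and we always replace a missing or infeasible output by $\Id/n$. With
positive probability, the method succeeds and the conclusions of
Lemmas~\ref{lm:exist} and~\ref{lm:hard} both hold. Then $F^\star\le\eps$ and
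$F(X)\le2\eps$. This implies $\ip{C}{X}\le12\eps$ and
$\|X_{11}-\alpha\Id/r\|_1\le4\eps r\le1/8$. Since $d^{-3}\le\eps$,
Lemma~\ref{lm:hard} gives
\[
 3+\frac{4N}{r}\ge\frac1{104\,\eps d}\ge\frac1{208\sqrt\eps}.
\]
As $r\ge1/(64\eps)$, the claim follows.
\end{proof}

In these instances $\log(mn)=O(\log(1/\eps))$. So Theorems~\ref{th:upper}
and~\ref{th:lower} match up to a power of $\log(1/\eps)$.

\subsection{Related works and discussion}

The closest earlier results are the $\tO(\eps^{-5/2})$ bounds recalled in
Section~1. They come from eigenvector steps \cite{AHK05,Haz08}, or from randomized
versions of mirror-prox and matrix multiplicative weights
\cite{BBN13,AL17,CDST19}. Garber and Hazan \cite{GH16} sample individual entries,
which is a different model of access. Recent work on the spectrahedron includes
linear convergence for smooth objectives under quadratic growth \cite{Gar26}, and
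primal-dual methods with inexact conditional gradient projections \cite{PW26}.
Theorem~\ref{th:upper} needs no assumption on growth, rank or spectral gaps.

Several ingredients of the algorithm are borrowed. The $1/r$ error of deflated
trace estimation is due to Meyer et al.\ \cite{MMMW21}. Dharangutte and Musco
\cite{DM21} estimate the traces of a slowly varying sequence through its
differences, and Woodruff, Zhang and Zhang \cite{WZZ22} arrange such estimates in
a binary tree. The extrapolated primal-dual step is that of Chambolle and Pock
\cite{CP16}. A proximal term toward a snapshot is used for variance reduction in
\cite{CJST19}. Alacaoglu and Malitsky \cite{AM22} use one whose center is an
average in mirror coordinates, and nested snapshots appear in \cite{ZXG18}. What
is added here is the use of such anchors at all scales, so that the optimizer
produces a sequence that the tree can track even though the errors feed back into
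it. The comparison with the last perturbed problem is what then yields a single
exponential, and hence a low-rank output.

In the lower bound, the Gaussian conditioning of Lemma~\ref{lm:expose} is
standard in matrix-vector query complexity \cite{SER18,BHSW20}. Sparsity and rank
are the classical obstructions for conditional gradient methods \cite{Jag13}. The
identity used to bound $\|K\|_F$ is the operator Poisson kernel of a contraction;
see \cite{HH92} for a related estimate on nilpotent contractions.

It matters that violations are measured by their maximum. Consider instead the
objective $\ip{C}{X}+\|X_{11}-\alpha\Id/r\|_F$, with $d=\lceil\eps^{-1/2}\rceil$
and $r$ the largest even integer not exceeding $(32\eps)^{-2}$. On the events of
Lemmas~\ref{lm:exist} and~\ref{lm:hard}, an $\eps$-solution has value at most
$3\eps$ and satisfies $\ip{C}{X}\ge-\eps$. Hence
$\|X_{11}-\alpha\Id/r\|_1\le4\eps\sqrt r\le1/8$, and Lemma~\ref{lm:hard} forces
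$N=\Omega(\eps^{-5/2})$. So the exponent $5/2$ cannot be improved in general for
Euclidean penalties.

The results have two limits. Theorem~\ref{th:lower} concerns methods that return
a primal matrix, and we do not know whether the value $F^\star$ alone can be
estimated with fewer products. Also, the constants and logarithmic factors of
Algorithm~\ref{algo} were chosen to keep the proofs short, and we make no claim
about its practical speed.

\section{Application to machine learning problems}

\subsection{Fitting a matrix to linear measurements}

Let $M_i$ be symmetric matrices with $\|M_i\|\le1$, and let $|t_i|\le1$. Learning
a quantum state or a normalized kernel from the measurements $t_i$ leads to
\[
 \min_{X\in\Pp}\ \max_i|\ip{M_i}{X}-t_i| .
\]
Up to a factor $2$, this is \eqref{eq:prob} for the matrices
$\pm(M_i-t_i\Id)/2$. Theorem~\ref{th:upper} gives an $\eps$-optimal fit of rank
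$\tO(1/\eps)$ after $\tO(\eps^{-3/2})$ products. The same holds for rectangular
matrices in the unit ball of the trace norm. Indeed, this ball is the image of
$\Pp$ under $X\mapsto2X_{12}$, where $X_{12}$ is the off-diagonal block, so it
suffices to replace $M_i$ by
$\left(\begin{smallmatrix}0&M_i\\M_i^\top&0\end{smallmatrix}\right)$.

\subsection{E-optimal design}

Given feature vectors $a_i$ with $\|a_i\|_2\le1$, E-optimal design seeks a
probability vector $\lambda$ maximizing
$\lambda_{\min}(\sum_i\lambda_ia_ia_i^\top)$. This is the dual of \eqref{eq:prob}
with $A_i=a_ia_i^\top$, so the certificate of Theorem~\ref{th:upper} is a design
that is optimal up to an additive $\eps$. Each of the two primitives takes one
pass over the vectors $a_i$. The running time is therefore \eqref{eq:time}, with
$\mathrm{nnz}$ the number of nonzero features.

\end{document}
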